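\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp spectral gap on narrow bands]{The sharp $L^1$ spectral gap of fractional Laplacians on narrow bands of the Hamming cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the dimension free $L^1$ spectral gap of $-(-\Delta)^\gamma$, $0<\gamma<1$, depends on the Fourier levels that a function may use. For any set of $m$ levels in $[k,2k]$ the gap is comparable to $(k/m)^\gamma$, and for the levels $a,\dots,b$ it is comparable to $(\log\frac{b+1}{a})^{-\gamma}$. The main point is the construction of real valued examples with prescribed levels. For $1<p<2$ we show that the Mendel--Naor inequality $\|\Delta f\|_p\ge ck\|f\|_p$ fails by a power of $m$ on every set of $m$ levels in $[k,2k]$.
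\end{abstract}
\maketitle

\section{Introduction}

Every function on $C_n=\{-1,1\}^n$ has an expansion $f=\sum_S\hat f(S)x^S$, where $x^S=\prod_{i\in S}x_i$. Its \emph{level} $j$ is $f^{=j}=\sum_{|S|=j}\hat f(S)x^S$. Norms are taken with respect to the uniform probability measure. The Laplacian and its fractional powers are given by
$$
\Delta x^S=-|S|x^S,\qquad \Delta_\gamma x^S=-|S|^\gamma x^S,\quad 0<\gamma\le1 .
$$
A \emph{band} is a finite nonempty set $\Lambda$ of positive integers. Let $\cP_\Lambda$ be the class of real functions, on cubes of any dimension, with $f^{=j}=0$ for $j\notin\Lambda$. Let $c_{p,\gamma}(\Lambda)$ and $b_p(\Lambda)$ be the largest constants such that
$$
\|e^{t\Delta_\gamma}f\|_p\le e^{-c_{p,\gamma}(\Lambda)t}\|f\|_p,
\qquad
\|\Delta f\|_p\ge b_p(\Lambda)\|f\|_p
$$
for all $f\in\cP_\Lambda$ and $t\ge0$. If $k=\min\Lambda$, Parseval's identity gives $c_{2,\gamma}(\Lambda)=k^\gamma$ and $b_2(\Lambda)=k$.

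\medskip

Li and Volberg \cite{LV} proved that $c_{1,\gamma}(\Lambda)>0$ when $\gamma<1$. For $\Lambda=\{1,\dots,k\}$ they give a constant of order $k^{-\gamma}3^{-3k}$, and in \cite[Remark 5.4]{LV} they ask about the dependence on the band. Their model was the theorem of Li \cite{Li} on functions in $\mathbb R^d$ with spectrum in an annulus. There the $L^1$ rate has the same order as the $L^2$ rate, so one might hope for the rate $k^\gamma$ at least on thin bands near $k$.

We show that this hope is justified only for a bounded number of levels, and we find the true rate. For $0<\gamma<1$ and \emph{every} set $\Lambda\subset[k,2k]$ with $m$ elements,
\begin{equation}\label{main}
c_{1,\gamma}(\Lambda)\asymp (k/m)^\gamma,\qquad b_1(\Lambda)\asymp k/m .
\end{equation}
For intervals of any length, $c_{1,\gamma}(\{a,\dots,b\})\asymp(\log\frac{b+1}a)^{-\gamma}$. The constants depend only on $\gamma$; see Theorem \ref{gap}. In both cases the answer is governed by $H_1(\Lambda)$, where
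$$
H_s(\Lambda)=\Big(\sum_{\lambda\in\Lambda}\lambda^{-s}\Big)^{1/s}.
$$

\medskip

The closest earlier estimate is due to Eskenazis and Ivanisvili \cite{EI}. Using an inequality of Erd\'elyi \cite{Er}, they obtained the bound $\|\Delta f\|_p\gtrsim (k/m)\|f\|_p$ for the levels $k,\dots,k+m$. Erd\'elyi's inequality is sharp for polynomials in the supremum norm on $[0,1]$, but his examples say nothing about scalar $L^1$. By \eqref{main}, the order $k/m$ is sharp there too, however small $m$ is compared with $k$.

For $1<p<\infty$, Mendel and Naor \cite{MN} asked whether $\|\Delta f\|_p\ge c_pk\|f\|_p$ when all levels of $f$ are at least $k$. Heilman and Ivanisvili \cite{HI} recently disproved this for $1<p<2$. Their theorem gives no rate and no bound on the number of levels used. In Theorem \ref{lp} we prove that for $1<p<2$ and every $\Lambda\subset[k,2k]$ with $m$ elements,
\begin{equation}\label{mainp}
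c\,k\,m^{-1/s_p}\le b_p(\Lambda)\le C\,k\,m^{-1/s},
\qquad \frac1{s_p}=\frac2\pi\arcsin\Big(\frac2p-1\Big).
\end{equation}
Here $c,C>0$ and $s<\infty$ depend only on $p$. So on such bands the Mendel--Naor inequality holds uniformly if and only if $m$ stays bounded.

\begin{remark}
We do not find the exact exponent in \eqref{mainp}. For a general band, which is neither an interval nor contained in some $[k,2k]$, our bounds on $c_{1,\gamma}(\Lambda)$ may differ by a factor of order $(\log|\Lambda|)^\gamma$.
\end{remark}

The lower bounds, in Section \ref{lower}, combine the duality argument of \cite{EI} with the classical use of Blaschke products for M\"untz polynomials \cite{BE}. The new part is the examples. In Section \ref{boolean} we build a Boolean function whose levels depend smoothly on the level number, as vectors in $L^p$, $p<2$. Interpolation then moves its spectrum into a prescribed band. For $p=1$ we feed this function into an error correcting code. Codes were used for examples with restricted spectrum in \cite{HMO}, and an iteration of a different, Gaussian, kind is the basis of \cite{HI}.

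\section{Exponential sums and lower bounds for the gap}\label{lower}

The operator $e^{t\Delta}$ is an average of shifts of the group $C_n$, so it contracts every shift invariant norm. For $0<\gamma<1$ there is a positive random variable $\tau$ with
\begin{equation}\label{sub}
\bE e^{-\lambda\tau}=e^{-\lambda^\gamma}\quad(\lambda\ge0),
\qquad
\bP(\tau>u)\sim\frac{u^{-\gamma}}{\Gamma(1-\gamma)}\quad(u\to\infty);
\end{equation}
see \cite[Lemma 5.1]{LV}. Thus $e^{t\Delta_\gamma}$ is the average of $e^{t^{1/\gamma}\tau\Delta}$. For $\gamma=1$ we put $\tau=1$.

Call a band $\Lambda$ \emph{$(p,T)$-slow} if there are a nonzero $f\in\cP_\Lambda$ and a real function $\Psi$ with $|\Psi|\le1$ such that
$$
\bE[\Psi\, e^{t\Delta}f]\ge\tfrac34\|f\|_p\qquad\text{for }0\le t\le T .
$$
This property passes to larger bands. Taking $f=\Psi=x^S$, we see that
\begin{equation}\label{mono}
\text{every band $\Lambda$ is $\big(p,\tfrac1{4\min\Lambda}\big)$-slow.}
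\end{equation}

\begin{lemma}\label{transfer}
\emph{(a)} If $\Lambda$ is $(p,T)$-slow, then $b_p(\Lambda)\le3/T$ and $c_{p,\gamma}(\Lambda)\le12T^{-\gamma}$ for $0<\gamma\le1$.

\emph{(b)} If $\|e^{T\Delta}f\|_p\le\frac12\|f\|_p$ on $\cP_\Lambda$, then $b_p(\Lambda)\ge\frac1{2T}$ and $c_{p,\gamma}(\Lambda)\ge\frac{T^{-\gamma}}{2\Gamma(1-\gamma)}$ for $0<\gamma<1$.
\end{lemma}

\begin{proof}
(a) Let $\|f\|_p=1$. The function $\tilde f=T^{-1}\int_0^Te^{t\Delta}f\,dt$ lies in $\cP_\Lambda$ and satisfies $\|\tilde f\|_p\ge3/4$ and $\|\Delta\tilde f\|_p\le2/T$. This bounds $b_p$. For $t=T^\gamma/16$, Markov's inequality gives
$$
\bP(t^{1/\gamma}\tau>T)\le\frac{\bE(1-e^{-t^{1/\gamma}\tau/T})}{1-e^{-1}}\le2tT^{-\gamma}=\frac18 .
$$
Hence $\|e^{t\Delta_\gamma}f\|_p\ge\bE[\Psi e^{t\Delta_\gamma}f]\ge\frac34\cdot\frac78-\frac18>\frac12$, and $c_{p,\gamma}\le(\log2)/t$.

(b) We have $\frac12\|f\|_p\le\|f-e^{T\Delta}f\|_p\le T\|\Delta f\|_p$. By \eqref{sub}, the norm of $e^{t\Delta_\gamma}$ on $\cP_\Lambda$ is at most
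$$
1-\tfrac12\bP(t^{1/\gamma}\tau>T)=1-\frac{t+o(t)}{2\Gamma(1-\gamma)T^\gamma},\qquad t\to0 .
$$
Apply this $N$ times with $t/N$ in place of $t$, and let $N\to\infty$.
\end{proof}

\begin{lemma}\label{sums}
Let $0<\phi\le\pi/2$ and $s=\pi/(2\phi)$. Suppose that $P(t)=\sum_{\lambda\in\Lambda}a_\lambda e^{-\lambda t}$ satisfies $|P(t)|\le1$ for $|\arg t|\le\pi/2-\phi$. Then $|P(C_\phi H_s(\Lambda))|\le1/2$, where $C_\phi$ depends only on $\phi$ and $C_{\pi/2}=12$.
\end{lemma}

\begin{proof}
Put $H=H_s(\Lambda)$ and $Q(w)=\sum a_\lambda/(\lambda-w)$. For $0<\omega<\pi/2$ and $t>0$, the residue theorem gives
\begin{equation}\label{res}
|P(t)|\le\frac1{2\pi}\sum_\pm\int_0^\infty|Q(re^{\pm i\omega})|e^{-tr\cos\omega}\,dr .
\end{equation}
Let $\sigma>0$, $\Sigma=\{w:|\arg(w+\sigma)|\le\phi\}$ and $\vartheta=\pi/2-\phi$. If $w$ is not an interior point of $\Sigma$, then $\re(we^{\pm i\vartheta})\le-\sigma\sin\phi$ for one of the signs. In that case $Q(w)=\int P(t)e^{wt}dt$ along the ray $\arg t=\pm\vartheta$, so $|Q(w)|\le1/(\sigma\sin\phi)$. The product
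$$
B(w)=\prod_{\lambda\in\Lambda}\frac{(\lambda+\sigma)^s-(w+\sigma)^s}{(\lambda+\sigma)^s+(w+\sigma)^s}
$$
has modulus one on $\partial\Sigma$ and cancels the poles of $Q$. By the maximum principle, $|QB|\le1/(\sigma\sin\phi)$ in $\Sigma$.

If $\phi=\pi/2$, take $\omega=\pi/4$. For $w=re^{\pm i\pi/4}$ we have $|\lambda-w|\ge\lambda/\sqrt2$, so each factor of $1/|B(w)|$ is at most $1+3(\sigma+r)/\lambda$. Thus $|Q(w)|\le\sigma^{-1}e^{3(\sigma+r)H}$. With $\sigma=1/(3H)$ and $t=12H$, \eqref{res} gives $|P(t)|\le3e/(\pi(6\sqrt2-3))<1/2$.

If $\phi<\pi/2$, take $\omega=(\phi+\pi/2)/2$. The rays $\arg w=\pm\omega$ meet $\Sigma$ only at points with $|w+\sigma|\le C\sigma$, where $C=C(\phi)$. Choose $\sigma=1/(2CH)$. At these points the numbers $y_\lambda=|w+\sigma|^s/(\lambda+\sigma)^s$ have sum at most $1/2$, so $|B(w)|\ge\prod\frac{1-y_\lambda}{1+y_\lambda}\ge e^{-3/2}$. Hence $|Q|\le C'H$ on both rays, and \eqref{res} gives $|P(t)|\le C''H/t$.
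\end{proof}

\begin{theorem}\label{lowerthm}
Let $1\le p<2$, $0<\gamma<1$, and let $s_p$ be as in \eqref{mainp}, so that $s_1=1$. There is $c=c(p)>0$ such that for every band
$$
b_p(\Lambda)\ge\frac{c}{H_{s_p}(\Lambda)},\qquad
c_{p,\gamma}(\Lambda)\ge\frac{c}{\Gamma(1-\gamma)\,H_{s_p}(\Lambda)^{\gamma}} .
$$
The bounds for $p=1$ hold for every shift invariant norm.
\end{theorem}

\begin{proof}
Let $\phi=\arcsin(2/p-1)$. Then $e^{t\Delta}$ contracts complex $L^p$ for $|\arg t|\le\pi/2-\phi$. This is trivial for $p=1$, and for $p>1$ it holds for every symmetric Markov semigroup \cite{LP}. Apply Lemma \ref{sums} to $P(t)=\bE[\psi e^{t\Delta}f]$, where $\|f\|_p=\|\psi\|_{p'}=1$, and then use Lemma \ref{transfer}(b). For $p=1$ we used only that $e^{t\Delta}$ is a contraction for $t\ge0$.
\end{proof}

\section{A recursive Boolean function in complex time}\label{boolean}

For $z\in\mathbb C$ put $T_zf=\sum_jz^jf^{=j}$. This operator is multiplicative on products of functions of disjoint sets of variables. We regard the majority of three signs as the polynomial
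$$
\Maj(z_1,z_2,z_3)=\tfrac12(z_1+z_2+z_3-z_1z_2z_3).
$$

\begin{lemma}\label{maj}
There is an absolute constant $q<1$ with the following property. Let $Z_1,Z_2,Z_3$ be independent copies of a symmetric complex random variable $Z$ with $\bE|Z|^2=1$ and $\bE(\re Z)^2\le3/4$. Then $W=\Maj(Z_1,Z_2,Z_3)$ satisfies $\|W\|_p\le q^{2/p-1}$ for $1\le p\le2$.
\end{lemma}

\begin{proof}
By orthogonality, $\bE|W|^2=1$. By H\"older's inequality it suffices to treat $p=1$. If there is no such $q$, then along a sequence of admissible variables $\bE(|W|-1)^2\to0$. Their laws are tight, so a subsequence converges in law to a symmetric $Z$ for which $|W|=1$ almost surely.

If $z$ is in the support of this $Z$, then $|\Maj(z,z,\pm z)|=1$, that is, $|3z-z^3|=|z+z^3|=2$. Therefore
$$
16=|3z-z^3|^2+3|z+z^3|^2=12|z|^2+4|z|^6 .
$$
So $|z|=1$, and then $|1+z^2|=2$ forces $z=\pm1$. But Fatou's lemma gives $\bE(\re Z)^2\le3/4$, a contradiction.
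\end{proof}

Fix $1\le p<2$ and an odd $A\ge5$ with $q^{A(2/p-1)}\le1/8$. All constants in this section depend only on $p$. Let $g_0(x)=x_1$, and define
$$
g_{L+1}=\prod_{i=1}^A\Maj\big(g_L(x^{3i-2}),g_L(x^{3i-1}),g_L(x^{3i})\big),
$$
where $x^1,\dots,x^{3A}$ are disjoint blocks of variables. Each $g_L$ is odd and takes the values $\pm1$. The functions $T_zg_L$ obey the same recursion.

Let $G_L$ be the $L$-th iterate of the polynomial $G(w)=((3w+w^3)/4)^A$, and put $M=G'(1)=3A/2$. By orthogonality and induction,
\begin{equation}\label{gen}
\bE(T_zg_L)^2=G_L(z^2),\qquad \bE|T_zg_L|^2=G_L(|z|^2).
\end{equation}
Thus $G_L$ is the generating function of a random variable $X_L$ with $\bP(X_L=j)=\|g_L^{=j}\|_2^2$, and $\bE X_L=M^L$. In particular,
\begin{equation}\label{stab}
\bE[g_Le^{t\Delta}g_L]=\bE e^{-tX_L}\ge1-tM^L .
\end{equation}

\begin{lemma}\label{iter}
There is $\eps_0\in(0,1/2]$ such that, if $w\in\mathbb C$ and $M^L|w-1|\le\eps_0$, then
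$$
\tfrac12M^L|w-1|\le|G_L(w)-1|\le2M^L|w-1| .
$$
In particular, $\bE\exp(\eps_0X_L/(2M^L))\le2$ for all $L$.
\end{lemma}

\begin{proof}
Write $G(w)-1=M(w-1)(1+E(w))$, where $|E(w)|\le C|w-1|$ for $|w-1|\le1$. Then
$$
G_L(w)-1=M^L(w-1)\prod_{\ell<L}\big(1+E(G_\ell(w))\big).
$$
By induction on $L$, we have $\sum_{\ell<L}|E(G_\ell(w))|\le2C\eps_0$. If $2C\eps_0\le1/2$, the modulus of the product lies in $[1/2,2]$. For the last claim take $w=\exp(\eps_0/(2M^L))$.
\end{proof}

On $L^2$ the operators $T_{e^{i\theta}}$ are unitary. In $L^p$ they make $g_L$ small, and they still do so after a short backward heat flow.

\begin{prop}\label{decay}
There are $\kappa\in(0,1)$ and $K\ge1$ such that for all $L\ge0$, $|\theta|\le\pi/2$ and $0\le u\le\kappa|\theta|$,
$$
\|T_{e^{u+i\theta}}g_L\|_p\le K(1+M^L|\theta|)^{-2}.
$$
\end{prop}

\begin{proof}
We may assume $\theta\ne0$. Put $w=e^{2i\theta}$. We first find $\ell\ge0$ with
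\begin{equation}\label{ell}
M^\ell|\theta|\le K_1,\qquad \re G_\ell(w)\le1/2,
\end{equation}
where $K_1\ge2$ does not depend on $\theta$. If $|\theta|\ge\pi/4$, take $\ell=0$. Otherwise $|\theta|\le|w-1|\le\sqrt2$. Let $j$ be the largest integer $j\ge0$ with $M^j|w-1|\le\eps_0$, or $j=0$ if there is none. Then $M^j|\theta|\le1$, and by Lemma \ref{iter} the point $G_j(w)$ lies in the compact set
$$
\{v:\ |v|\le1,\ \eps_0/(2M)\le|v-1|\le\sqrt2\}.
$$
In the closed unit disc, $|G(v)|=1$ only at $v=\pm1$, and $|G(v)|\le|v|^A$. So a fixed number $j_0$ of iterations maps this compact set into $\{|v|\le1/2\}$. Now $\ell=j+j_0$ satisfies \eqref{ell}.

The variable $Z=T_{e^{i\theta}}g_\ell$ is symmetric, because $g_\ell$ is odd. By \eqref{gen} and \eqref{ell}, it satisfies the assumptions of Lemma \ref{maj}. The choice of $A$ gives $\|T_{e^{i\theta}}g_{\ell+1}\|_p\le1/8$.

Let $z=e^{u+i\theta}$. For $j\le\ell+1$ we have $M^ju\le MK_1\kappa$. If $\kappa$ is small enough, Lemma \ref{iter} gives
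$$
\|T_zg_j-T_{e^{i\theta}}g_j\|_2^2=\bE(e^{uX_j}-1)^2\le G_j(e^{2u})-1\le8MK_1\kappa\le\tfrac1{64}.
$$
Hence $a_j=\|T_zg_j\|_p$ satisfies $a_j\le9/8$ for $j\le\ell$, and $a_{\ell+1}\le1/4$.

The recursion and the triangle inequality give $a_{j+1}\le((3a_j+a_j^3)/2)^A$. When $a_j\le1/4$, this is at most $(2a_j)^A\le a_j^2$. So for $L=\ell+1+i$, $i\ge0$, we have $a_L\le4^{-2^i}$, while $M^L|\theta|\le K_1M^{i+1}$. For $L\le\ell$ we have $a_L\le9/8$ and $M^L|\theta|\le K_1$. In both cases $a_L(1+M^L|\theta|)^2$ is bounded by a constant.
\end{proof}

We will use this decay through the following formula. Suppose that all nonzero levels of a real function $h$ have the same parity. Let $\mathcal C$ be a path from a point $\zeta_0$ to $\zeta_0+\pi i$, and put
\begin{equation}\label{Phi}
\Phi(w)=\frac1{\pi i}\int_{\mathcal C}e^{-w\zeta}\,T_{e^\zeta}h\,d\zeta .
\end{equation}
This is an entire function of $w$ with values in $L^p$. The integral of $e^{d\zeta}$ over $\mathcal C$ vanishes for every even $d\ne0$. Therefore $\Phi(j)=h^{=j}$ for all $j\ge0$ of the given parity.

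\section{Band spectrum and $p=1$. The sharp gap}\label{one}

\begin{theorem}\label{example}
There are absolute constants $c,C>0$ such that for every integer $k\ge1$ and every band $\Lambda\subset[k,2k]$ with $m$ elements there is a nonzero $f\in\cP_\Lambda$ with
$$
\|e^{t\Delta}f\|_1\ge(1-Ce^{-cm})\|f\|_1,\qquad 0\le t\le cm/k .
$$
Moreover, $\Lambda$ is $(1,cm/k)$-slow.
\end{theorem}

\begin{theorem}\label{gap}
Let $0<\gamma<1$ and $D(\Lambda)=\max_{k\ge1}|\Lambda\cap[k,2k]|/k$. There are absolute constants $c,C>0$ such that for every band
$$
\frac{c}{\Gamma(1-\gamma)H_1(\Lambda)^{\gamma}}\le c_{1,\gamma}(\Lambda)\le\frac{C}{D(\Lambda)^{\gamma}},
\qquad
\frac c{H_1(\Lambda)}\le b_1(\Lambda)\le\frac C{D(\Lambda)} .
$$
If $\Lambda$ lies in some $[k,2k]$, or if $\Lambda=\{a,\dots,b\}$, then $D(\Lambda)$ can be replaced by $H_1(\Lambda)$.
\end{theorem}

\begin{remark}
The lower bounds hold for all shift invariant norms. So, for the two kinds of bands just named, scalar $L^1$ is as bad as any such norm, up to constants depending on $\gamma$.
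\end{remark}

\begin{remark}
One always has $H_1\le(3+\log_2|\Lambda|)D$. Indeed, a block $[2^j,2^{j+1})$ meets $\Lambda$ only if $2^{-j}\le D$, and it contributes at most $\min(D,2^{-j}|\Lambda|)$ to $H_1$.
\end{remark}

In this section $g_L$, $M$ and $K$ are those of Section \ref{boolean} for $p=1$, so $M$ and $K$ are absolute constants.

\subsection{A code with a small and narrow spectrum}

The next lemma is the usual Gilbert--Varshamov argument.

\begin{lemma}\label{code}
Let $0<\delta\le1/6$. There are $\eta>0$ and $N_0$ such that for every $N\ge N_0$ and either parity there are real functions $F,\psi$ on $C_N$, with $\|F\|_1=1$ and $|\psi|\le1$, having the following properties.
\begin{itemize}
\item[(i)] $\sum_S|\hat F(S)|\le e^{\delta^2N}$.
\item[(ii)] If $\hat F(S)\ne0$, then $|S|$ has the given parity and $\big||S|-N/2\big|\le\delta N$.
\item[(iii)] If $y$ is uniform on $C_N$, and $\xi_1,\dots,\xi_N$ are signs independent of each other and of $y$, with $\bP(\xi_i=-1)\le\eta/2$, then $\bE[F(y)\psi(y\xi)]\ge1-2e^{-\eta^2N/2}$.
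\end{itemize}
\end{lemma}

\begin{proof}
Let $d=\lfloor\delta^2N\rfloor$. Choose $S_0$ uniformly among the subsets of the given parity, and $S_1,\dots,S_d$ uniformly among the even subsets, all independently. Let $F$ be $y^{S_0}\prod_{i=1}^d(1+y^{S_i})$ divided by its $L^1$ norm. This norm is the mean of the product, which is at least $1$. So (i) holds.

Each of the $2^d$ monomials in the expansion is uniform among those of the given parity. By Hoeffding's inequality, (ii) fails with probability at most $2^d\cdot4e^{-2\delta^2N}$.

Choose $\eta<1/4$ so small that, for all $N$, there are at most $2^{\delta^2N/2}$ subsets of size at most $2\eta N$. If two points of the support of $F$ differ exactly on a set $E$, then $|E\cap S_i|$ is even for $1\le i\le d$. For a fixed nonempty proper subset $E$, this has probability $2^{-d}$. So for large $N$ we can choose the sets so that (ii) holds and distinct points of the support differ in more than $2\eta N$ coordinates.

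Put $\psi(y')=\sgn F(y)$ if $y'$ is within Hamming distance $\eta N$ of a point $y$ of the support, and $\psi(y')=0$ otherwise. Then $F(y)\psi(y\xi)=|F(y)|$ unless more than $\eta N$ of the $\xi_i$ equal $-1$. By Hoeffding's inequality, this exception has probability at most $e^{-\eta^2N/2}$.
\end{proof}

\subsection{Moving the spectrum into a prescribed band}

Fix an absolute constant $\eps\le1/4$ such that $1/\eps$ is an integer and $3eMK^{2M}\eps\le1/2$.

\begin{lemma}\label{move}
There are absolute constants $c_1,K_2>0$ with the following property. Let $k\ge1$, and let $\Lambda'\subset[k,(1+\eps)k]$ consist of $r\ge4$ integers of the same parity. Let $R=M^L$ satisfy $r\le k/R<Mr$, and let $l$ be an integer of that parity with $|lR-k|\le\eps k$. Then
$$
h=g_L(x^1)\cdots g_L(x^l)
$$
is within $L^1$ distance $K_2e^{-c_1r}$ of a function in $\cP_{\Lambda'}$.
\end{lemma}

\begin{proof}
We have $3r/4\le l\le2Mr$, and so $2l\ge r+2$. The levels of $h$ have the parity of $l$. Define $\Phi$ by \eqref{Phi}, with $\mathcal C$ the segment from $-i\pi/2$ to $i\pi/2$. For real $w$ the function $\Phi(w)$ is real valued. Since $\|T_{e^{i\theta}}h\|_1=\|T_{e^{i\theta}}g_L\|_1^l$, Proposition \ref{decay} gives, for real $w$,
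$$
\|\Phi^{(r)}(w)\|_1\le\frac{K^l}\pi\int_{\mathbb R}\frac{|\theta|^r\,d\theta}{(1+R|\theta|)^{2l}}\le K^{2Mr}R^{-r-1}.
$$

Let $\mathcal L$ be the Lagrange polynomial of degree less than $r$ that interpolates $\Phi$ on $\Lambda'$. For real $j$, the value $\mathcal L(j)$ is a real linear combination of the functions $h^{=\lambda}$, $\lambda\in\Lambda'$. Hence $\mathcal L(j)\in\cP_{\Lambda'}$. Let $j$ have the parity of $l$ and satisfy $|j-k|\le2\eps k$. The interpolation remainder formula, applied after a norming functional, gives
$$
\|h^{=j}-\mathcal L(j)\|_1\le\frac{(3\eps k)^r}{r!}K^{2Mr}R^{-r-1}
\le\frac{(3eMK^{2M}\eps)^r}R\le\frac{2^{-r}}R .
$$
Here we used $r!\ge(r/e)^r$ and $k<MrR$. There are at most $2k\le2MrR$ such $j$. Replacing all these levels of $h$ by $\mathcal L(j)$ therefore costs at most $2Mr2^{-r}$ in $L^1$.

We discard the other levels. They satisfy $|j-lR|>\eps k\ge\eps lR/2$. So the squared $L^2$ norm of their sum is at most
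$$
\bP\big(|Y_1+\dots+Y_l-l|>\eps l/2\big),
$$
where the $Y_i$ are independent copies of $X_L/R$. These variables have mean $1$, and by Lemma \ref{iter} they have an exponential moment bounded independently of $L$. Bernstein's inequality \cite[Theorem 2.8.1]{Ve} bounds the probability by $2e^{-cl}$, with $c>0$ absolute. The two estimates together prove the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{example}}

By \eqref{mono} and the freedom in $c$ and $C$, we may assume that $m$ exceeds any given absolute constant. Split $[k,2k]$ into $1/\eps$ intervals of length $\eps k$. One of them contains a set $\Lambda'\subset\Lambda$ of $r\ge\eps m/2$ integers of the same parity. Put $k'=\min\Lambda'$. Then $\Lambda'\subset[k',(1+\eps)k']$ and $r\le k'\le2k$. Choose $R=M^L$, $L\ge0$, with $r\le k'/R<Mr$, and put $N=\lceil2k'/R\rceil$. Thus $2r\le N\le3Mr$.

Fix an absolute $\delta\le\eps/6$ with $3M\delta^2\le c_1/2$. Take $F,\psi,\eta$ from Lemma \ref{code}, with the parity of $\Lambda'$, and define
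$$
f_0=F\big(g_L(x^1),\dots,g_L(x^N)\big),\qquad
\Psi=\psi\big(g_L(x^1),\dots,g_L(x^N)\big).
$$
The signs $g_L(x^i)$ are independent and uniform, so $\|f_0\|_1=1$.

\emph{The function $f_0$ is close to $\cP_\Lambda$.} We have $f_0=\sum_S\hat F(S)\prod_{i\in S}g_L(x^i)$. If $\hat F(S)\ne0$, then by (ii)
$$
\big||S|R-k'\big|\le\frac R2+\delta NR\le\frac{k'}{2r}+3\delta k'\le\eps k',
$$
since $r\ge1/\eps$ for large $m$. So Lemma \ref{move}, with $k'$ in place of $k$, applies to every term. By (i) there is $f\in\cP_\Lambda$ with
\begin{equation}\label{close}
\|f-f_0\|_1\le e^{\delta^2N}K_2e^{-c_1r}\le K_2e^{-c_1r/2}.
\end{equation}

\emph{The function $f_0$ decays slowly.} Let $x$ be uniform, and let $\tilde x$ be obtained by flipping each coordinate of $x$ independently with probability $(1-e^{-t})/2$. Then $\bE[\Psi e^{t\Delta}f_0]=\bE[f_0(x)\Psi(\tilde x)]$. Put $y_i=g_L(x^i)$ and $\xi_i=g_L(x^i)g_L(\tilde x^i)$. The pairs $(y_i,\xi_i)$ are independent. The signs $y_i$ and $\xi_i$ are also independent of each other, because $\bE y_i=\bE y_i\xi_i=0$. By \eqref{stab}, $\bP(\xi_i=-1)\le tR/2$. Hence (iii) gives
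$$
\bE[\Psi e^{t\Delta}f_0]=\bE[F(y)\psi(y\xi)]\ge1-2e^{-\eta^2r},\qquad 0\le t\le\eta/R .
$$

Finally, $\eta/R\ge\eta r/k'\ge\eta\eps m/(4k)$. Together with \eqref{close}, this yields absolute $c,C>0$ such that $f\ne0$ and
$$
\bE[\Psi e^{t\Delta}f]\ge(1-Ce^{-cm})\|f\|_1,\qquad 0\le t\le cm/k .
$$
Both claims follow. \qed

\subsection{Long intervals and the proof of Theorem \ref{gap}}

The lower bounds are Theorem \ref{lowerthm}. By Theorem \ref{example}, every band is $(1,cD(\Lambda))$-slow, so Lemma \ref{transfer}(a) gives the upper bounds. If $\Lambda\subset[k,2k]$, then $H_1(\Lambda)\le D(\Lambda)$.

It remains to show that $\Lambda=\{a,\dots,b\}$ is $(1,cH_1(\Lambda))$-slow. The case $b\le2a$ is already covered. If $b>2a$, then $D(\Lambda)\ge1$ and $H_1(\Lambda)\le1+\log(b/a)$. So we may assume that $b/a$ exceeds any given absolute constant.

Use Lemma \ref{code} with $\delta=1/6$, and enlarge $N_0$ so that $2e^{-\eta^2N_0/2}\le1/4$. Take $N=\max(3a,N_0)$, and let $J$ be the largest odd integer not exceeding $b/N$. On $(C_J)^N$ define
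$$
f(x)=\bE_y\Big[F(y)\prod_{i=1}^N\prod_{j=1}^J(1+y_ix^i_j)\Big].
$$
Then $\|f\|_1\le1$, and $f$ has degree at most $NJ\le b$. The coefficient of a monomial is $\hat F(S)$, where $S$ is the set of blocks in which the monomial has odd degree. By (ii), all levels of $f$ are at least $N/3\ge a$. Thus $f\in\cP_\Lambda$.

Let $\Psi$ be $\psi$ evaluated at the majorities of the $N$ blocks. The heat flow replaces each factor of $f$ by $1+e^{-t}y_ix^i_j$. Hence $\bE[\Psi e^{t\Delta}f]=\bE[F(y)\psi(y\xi)]$, where $\xi_i$ is the majority of $J$ independent signs of mean $e^{-t}$. By Hoeffding's inequality, $\bP(\xi_i=-1)\le\exp(-Je^{-2t}/2)$. Since $J\ge b/(9N_0a)$, this is at most $\eta/2$ for $t\le\frac12\log(b/a)-C$. By (iii), $\Lambda$ is $(1,\frac12\log(b/a)-C)$-slow, which is enough. \qed

\section{Counterexamples to $\|\Delta f\|_p\ge ck\|f\|_p$ on narrow bands, $1<p<2$}

\begin{theorem}\label{lp}
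Let $1<p<2$. There are $s<\infty$ and $c,C>0$, depending only on $p$, such that for every band
$$
\frac c{H_{s_p}(\Lambda)}\le b_p(\Lambda)\le\frac C{H_s(\Lambda)},
\qquad
c_{p,\gamma}(\Lambda)\le\frac C{H_s(\Lambda)^\gamma}\quad(0<\gamma\le1).
$$
In particular, \eqref{mainp} holds for every $\Lambda\subset[k,2k]$ with $m$ elements.
\end{theorem}

Let $g_L,M,K,\kappa$ be those of Section \ref{boolean} for this $p$. Put $\phi=\arctan\kappa$ and $s=\pi/(2\phi)>2$. No code is needed now: we approximate $g_L$ itself.

\begin{lemma}\label{approx}
There is $K_3=K_3(p)\ge1$ with the following property. If a band $\Lambda'$ consists of odd integers, and $R=M^L$ satisfies $R\le\min\Lambda'$ and $RH_s(\Lambda')\ge K_3$, then $g_L$ is within $L^p$ distance $1/20$ of a function in $\cP_{\Lambda'}$.
\end{lemma}

\begin{proof}
Define $\Phi$ by \eqref{Phi}, with $h=g_L$ and the path $\zeta=\kappa|\theta|+i\theta$, $|\theta|\le\pi/2$. If $|\arg w|\le\phi$, then $\re(w\zeta)\ge0$ on this path. So in this sector Proposition \ref{decay} gives
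$$
\|\Phi(w)\|_p\le\frac{\sqrt2K}\pi\int_{\mathbb R}\frac{d\theta}{(1+R|\theta|)^2}\le\frac KR .
$$

Let $\psi$ be a real function on the cube of $g_L$ with $\|\psi\|_{p'}\le1$ and $\psi^{=\lambda}=0$ for $\lambda\in\Lambda'$. By the Hahn--Banach theorem, it suffices to prove $|\bE\psi g_L|\le1/20$. The entire function $\bE[\psi\Phi(w)]$ is bounded by $K/R$ in the sector and vanishes on $\Lambda'$. Divide it by $\prod_{\lambda\in\Lambda'}(\lambda^s-w^s)/(\lambda^s+w^s)$, which has modulus one on the boundary of the sector. The maximum principle gives, for odd $j\ge1$,
$$
|\bE\psi g_L^{=j}|\le\frac KR\prod_{\lambda\in\Lambda'}\Big|\frac{\lambda^s-j^s}{\lambda^s+j^s}\Big|
\le\frac KR\exp\Big(-\sum_{\lambda\in\Lambda'}\min\Big(\frac j\lambda,\frac\lambda j\Big)^s\Big).
$$

Let $0<\alpha<1$. The levels $j\le\alpha R$ contribute at most $K\alpha$ to $|\bE\psi g_L|$. The levels $j>R/\alpha$ contribute at most $\bP(X_L>R/\alpha)^{1/2}\le\sqrt\alpha$, because $\|\psi\|_2\le1$. For the remaining $j$ we have $\min(j/\lambda,\lambda/j)\ge\alpha R/\lambda$, because $\lambda\ge R$. Thus
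$$
|\bE\psi g_L|\le K\alpha+\sqrt\alpha+\frac K\alpha\exp\big(-(\alpha K_3)^s\big).
$$
Choose $\alpha$ small and then $K_3$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lp}]
Write $H=H_s(\Lambda)$. By Theorem \ref{lowerthm} and Lemma \ref{transfer}(a), it is enough to show that $\Lambda$ is $(p,cH)$-slow. Let $R=M^L$, $L\ge0$, be minimal with $RH\ge2K_3$. Since $s>2$, we have $H\le2$, and therefore $RH\le2MK_3$. If $\min\Lambda<2R$, the claim follows from \eqref{mono}.

Suppose that $\min\Lambda\ge2R$. If the odd elements of $\Lambda$ give at least half of $\sum\lambda^{-s}$, let $\Lambda'$ be the set of these elements, and put $\Psi=g_L$. Otherwise let $\Lambda'=\{\lambda-1:\lambda\in\Lambda\text{ even}\}$, and put $\Psi=x_0g_L$, where $x_0$ is a new variable. In both cases $\min\Lambda'\ge R$ and $H_s(\Lambda')\ge H/2$.

Apply Lemma \ref{approx}, and in the second case multiply the approximation by $x_0$. This gives $f\in\cP_\Lambda$ with $\|f-\Psi\|_p\le1/20$. By \eqref{stab}, for $0\le t\le1/(20R)$,
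$$
\bE[\Psi e^{t\Delta}f]\ge1-t(R+1)-\tfrac1{20}\ge\tfrac{17}{20}\ge\tfrac34\|f\|_p .
$$
Since $1/R\ge H/(2MK_3)$, the proof is complete.
\end{proof}

\end{document}
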